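# Beyond Fixed Thresholds: The Exact Price of Improving Proxies in Multi-Fidelity Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity bandits let a learner rule out arms with cheap, biased proxies instead of expensive ground truth. Lu, Hong, Wang and Lin (2026) introduced a model in which one proxy improves with use, and bounded the cost-weighted regret of a threshold rule. Their bound depends on tuning parameters, a stability assumption and the realized run, and it has no matching lower bound. We determine the optimal guarantee for any number $M$ of proxies. We identify an instance-wise regret lower bound $R^\star$ and show that, for piecewise monotone proxies, the best uniformly achievable multiple of $R^\star$ is asymptotically $M/(1-e^{-M})$ in expectation and $M+1$ with high probability. In the original two-fidelity model these constants are $e/(e-1)$ and $2$. For arbitrary proxies we give a finite-budget bound that needs no threshold and no stability assumption. It is at most twice the earlier bound for every tuning, and it can be smaller than the best-tuned bound by an arbitrarily large factor.

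## 1 Introduction

In many sequential decision problems, the feedback that defines the objective is costly and cheaper approximations are available. Multi-fidelity multi-armed bandits (MF-MAB) model this by giving each arm several sources with different costs and biases (Kandasamy et al., 2016). The classical model fixes the biases. Lu et al. (2026), motivated by learned simulators and language-model judges, let the bias of a proxy change as it is queried, subject to a known cumulative bound.

Their algorithm, TACC, samples the proxy until its statistical radius drops below a threshold $\gamma$. It may then continue for a block that costs at most one high-fidelity query. Their main theorem shows that an arm avoids high-fidelity confirmation if the run certifies it by the end of this block. This leaves open how much regret is unavoidable, and how long a learner should wait for a proxy to improve.

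We answer both questions. The information in a proxy is a Euclidean distance to the set of trajectories that an optimal arm could have produced, and suitably weighted averages recover it. Waiting is a rent-or-buy decision. Proxy queries are rent, and high-fidelity confirmation is a purchase whose price falls as evidence accumulates. Because the future of a proxy cannot be read from its past, every policy loses a constant factor on some instance, and we find that factor.

**Contributions.**

1. In Section 3, we define a benchmark $R^\star$ for $M$ evolving proxies, with no hierarchy among them.
2. In Section 4, we give a weighted confidence bound and two threshold-free fidelity rules, one deterministic and one randomized.
3. In Section 5.1, we strengthen the main theorem of Lu et al. at finite budgets, and we prove regret bounds with leading terms $(M+1)R^\star$ and $\frac{M}{1-e^{-M}}R^\star$.
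4. In Section 5.2, we prove that $R^\star$ is the instance-wise optimum and that neither constant can be lowered. We also show that our limit on the number of monotone pieces is necessary up to a $(\log\log\Lambda)^2$ factor, where $\Lambda$ is the budget.

## 2 Related Work

**Multi-fidelity and evolving bandits.** The closest work is Lu et al. (2026), whose model and mismatch certificate we adopt. They list several evolving proxies as an open direction. For static biases, Kandasamy et al. (2016) give upper and lower bounds on cost-weighted regret, and Wang et al. (2023) study a different regret. Poiani et al. (2024) obtain asymptotically optimal best-arm identification with a statistic that adds evidence across fidelities. Cheung and Lyu (2024) use a known bias bound to exploit offline data. Competitive ratios also arise for improving bandits (Blum and Ravichandran, 2024), where the rewards themselves improve and the ratio compares total rewards. Here the rewards are stationary and the ratio compares regrets.

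**Rent-or-buy problems.** The ratio $e/(e-1)$ and the exponential threshold distribution for ski rental are due to Karlin et al. (1994). Chawla et al. (2020, Lemma 3.1) extend the ratio to decreasing purchase prices, which is the case $M=1$ of our Lemma B.6. Sharing effort equally among procedures of unknown running time is also a classical device. In our problem, the prices must be inferred from noisy, biased data, and the offline optimum must be shown to equal an information-theoretic bound.

**Testing against convex hypotheses.** Affine statistics corrected for worst-case bias are standard for convex parameter sets (Donoho, 1994; Goldenshluger et al., 2015). We maximize such statistics with an additive penalty, in the manner of Dümbgen and Spokoiny (2001). Our lower bounds use the change of measure of Lai and Robbins (1985) and the mixture method (Ingster and Suslina, 2003). Proposition 5.6 reflects the known difficulty of $\ell_1$-tolerant testing (Kania et al., 2025).

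## 3 Problem Setup

There are $K$ arms with target means $\mu_k$. Write $\mu^\star=\max_k\mu_k$ and $\Delta_k=\mu^\star-\mu_k$. Each arm has a high-fidelity source $m=0$ and proxies $m=1,\dots,M$, with costs $0<\lambda_m\le\lambda_0$. Put $\lambda_{\min}=\min_m\lambda_m$ and $\kappa=\lambda_0/\lambda_{\min}$.

The $\tau$-th query of source $m$ on arm $k$ returns
$$Y^{(m)}_{k,\tau}=\mu^{(m)}_k(\tau)+\eta^{(m)}_{k,\tau},\qquad \mu_k^{(0)}(\tau)\equiv\mu_k .$$
The trajectories $\mu_k^{(m)}(\cdot)$ are deterministic and unknown. The noise variables are independent, centered and $1$-sub-Gaussian.

The learner queries until its next chosen query would exceed the budget $\Lambda\ge3$. It therefore makes at most $T_\Lambda=\lceil\Lambda/\lambda_{\min}\rceil$ queries. If $C_k$ is the total cost spent on arm $k$, the cost-weighted pseudo-regret is
$$R(\Lambda)=\sum_k\Delta_kC_k .$$
The case $M=1$ is the model of Lu et al.

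**Assumption 3.1 (Mismatch certificate; Lu et al., 2026).** The learner knows nondecreasing functions $U_k^{(m)}\ge0$, with $U_k^{(m)}(0)=0$ and $U_k^{(0)}\equiv0$, such that
$$\sum_{\tau\le n}\big|\mu_k^{(m)}(\tau)-\mu_k\big|\le U_k^{(m)}(n)\qquad\text{for all }n .$$

This assumption is in force throughout. An instance is **$J$-regular** if, for each trajectory, $\mathbb N$ splits into at most $J$ intervals on which that trajectory is monotone. The power-law proxies of Lu et al. are $1$-regular, and a proxy that passes through $J$ checkpoints is $J$-regular. Our algorithms do not know $J$.

To define the benchmark, let
$$\mathcal U_k^{(m)}(n)=\Big\{b\in\mathbb R^n:\ \sum_{\tau\le s}|b_\tau|\le U_k^{(m)}(s)\ \text{ for all }s\le n\Big\}$$
be the set of admissible bias vectors. With Euclidean distance, define
$$D_k^{(m)}(n,x)=\operatorname{dist}\Big(\big(x-\mu_k^{(m)}(\tau)\big)_{\tau\le n},\ \mathcal U_k^{(m)}(n)\Big),\qquad D_k^{(m)}(0,x)=0 .$$
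This measures how far the first $n$ means are from being compatible with target mean $x$. It is nondecreasing in $n$, is $\sqrt n$-Lipschitz in $x$, and vanishes at $x=\mu_k$. Also $D_k^{(0)}(n,\mu^\star)=\Delta_k\sqrt n$.

For an allocation $\mathbf n=(n_0,\dots,n_M)$, put $D_k(\mathbf n,x)^2=\sum_mD_k^{(m)}(n_m,x)^2$. The **certification cost** of a suboptimal arm and the **benchmark** are
$$c_k(L)=\min\Big\{\sum_m\lambda_mn_m:\ D_k(\mathbf n,\mu^\star)^2\ge2L\Big\},\qquad R^\star(\Lambda)=\sum_{k:\Delta_k>0}\Delta_k\,c_k(\log\Lambda).$$
The properties above give, for $L,s>0$,
$$\frac{2\lambda_{\min}L}{\Delta_k^2}\le c_k(L)\le\lambda_0\Big\lceil\frac{2L}{\Delta_k^2}\Big\rceil,\qquad c_k(L+s)\le c_k(L)+\lambda_0\Big\lceil\frac{2s}{\Delta_k^2}\Big\rceil.\tag{1}$$

*Remark 3.2 (Relation to static models).* For constant proxies with $U_k^{(m)}(n)=\zeta_mn$, we have $D_k^{(m)}(n,\mu^\star)=\sqrt n\,[\mu^\star-\mu_k^{(m)}-\zeta_m]_+$. Up to rounding, $c_k(L)$ is then $2L\min_m\lambda_m/[\mu^\star-\mu_k^{(m)}-\zeta_m]_+^2$. This is the form of the static lower bound of Kandasamy et al. (2016).

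## 4 Algorithm

Weighted-Evidence UCB (WE-UCB) combines an optimistic index with a rule for choosing the source. Its only tuning input is a confidence level $\delta\in(0,1)$.

### 4.1 Confidence bounds

Set
$$Q=4+\lceil\log(1/\delta)\rceil,\qquad g(n)=\log(3Qn),\qquad \beta(u)=\sqrt{2M+2}+\sqrt{2\log(1/u)},$$
and abbreviate $\beta=\beta(\delta/2)$.

Let $\mathcal W_n$ be the set of integer vectors in $[-Qn,Qn]^n$ with positive sum. For $w\in\mathcal W_n$, let $p(w)$ be its number of maximal constant runs. Define its penalty and its worst-case bias by
$$r(w)=\sqrt{6\,p(w)\,g(n)},\qquad h_k^{(m)}(w)=\max_{b\in\mathcal U_k^{(m)}(n)}\langle w,b\rangle .$$
Lemma B.1 gives $h$ in closed form. The evidence from source $m$ that $\mu_k<x$ is
$$Z_k^{(m)}(n,x)=\max_{1\le s\le n}\ \max_{w\in\mathcal W_s}\left[\frac{\sum_{\tau\le s}w_\tau\big(x-Y^{(m)}_{k,\tau}\big)-h_k^{(m)}(w)}{\|w\|}-r(w)\right]_+,$$
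with $Z_k^{(m)}(0,x)=0$. It is continuous in $x$ and nondecreasing in both arguments. Put $Z_k(\mathbf n,x)^2=\sum_mZ_k^{(m)}(n_m,x)^2$.

Let $\mathbf N_{k,t}=(N^{(m)}_{k,t})_m$ be the query counts before round $t$. The weighted upper bound is
$$\mathrm{UCB}^{\rm w}_{k,t}=\sup\{x:\ Z_k(\mathbf N_{k,t},x)\le\beta\}.$$
We also keep unweighted bounds of the type used by Lu et al. With $n=N_{k,t}^{(m)}$ and $\ell_\delta=2\log\big(2(M+1)KT_\Lambda/\delta\big)$, let
$$\mathrm{UCB}^{(m)}_{k,t}=\frac1n\sum_{\tau\le n}Y^{(m)}_{k,\tau}+\frac{U_k^{(m)}(n)}n+\sqrt{\frac{\ell_\delta}n},$$
interpreted as $+\infty$ when $n=0$.

### 4.2 Arm and fidelity selection

**Arm selection.** An optimistic round selects
$$I_t\in\arg\max_k\ \min\big\{\mathrm{UCB}^{\rm w}_{k,t},\mathrm{UCB}^{(0)}_{k,t},\dots,\mathrm{UCB}^{(M)}_{k,t}\big\}.\tag{2}$$

**Balanced fidelity selection.** The first rule equalizes spending across the sources of each arm.

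> **Algorithm 1 (Balanced WE-UCB).** In every round, select $I_t$ by (2) and query a source $m$ that minimizes $\lambda_m\big(N^{(m)}_{I_t,t}+1\big)$.

**Fidelity selection with priced continuation.** The second rule queries proxies in blocks. After $j$ blocks, proxy $m$ has been queried $n_m(j)=\lfloor j\lambda_0/\lambda_m\rfloor$ times, so the blocks have cost at most $Mj\lambda_0$ in total. Given estimates $\hat\mu^\star$ and $\hat\Delta_k$, the price
$$P_{k,j}=1+\hat\Delta_k^{-2}\Big[\beta^2-\sum_{m=1}^MZ_k^{(m)}\big(n_m(j),\hat\mu^\star\big)^2\Big]_+$$
estimates the number of high-fidelity queries still needed. It is nonincreasing in $j$. Each block advances a clock by the reciprocal of the current price, and continuation ends at a random clock value.

> **Algorithm 2 (Priced WE-UCB).** Let $\ell=\log\Lambda$. Stop whenever the budget is exhausted.
>
> 1. *Pilot.* Query each arm $\lceil\ell^{2/3}\rceil$ times at high fidelity, obtaining means $\hat\mu_k$. Set $\hat\mu^\star=\max_k\hat\mu_k$ and $\hat\Delta_k=\max\{\hat\mu^\star-\hat\mu_k,1/\ell\}$.
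> 2. *Continuation.* For each arm $k$, draw an independent $\xi_k\in[0,1]$ with density $Me^{My}/(e^M-1)$. Start from $j=0$. While $\sum_{i=0}^{j}1/P_{k,i}\le\xi_k$, query block $j+1$ and increase $j$ by one.
> 3. *Confirmation.* In every remaining round, select $I_t$ by (2) and query it at high fidelity.

## 5 Theoretical Results

### 5.1 Main result

We begin with a finite-budget bound. For a suboptimal arm, define
$$\Delta_k^{(m)}(n)=\mu^\star-\frac1n\sum_{\tau\le n}\mu_k^{(m)}(\tau)-\frac{U_k^{(m)}(n)}n,\qquad n_k^{(m)}=\inf\Big\{n\ge1:\ \Delta_k^{(m)}(n)>2\sqrt{\ell_\delta/n}\Big\},$$
with $\inf\emptyset=\infty$. In particular, $n_k^{(0)}=1+\lfloor4\ell_\delta/\Delta_k^2\rfloor$.

**Theorem 5.1 (Finite-budget regret).** Algorithm 1 satisfies the following.

(a) On every instance, with probability at least $1-\delta$,
$$R(\Lambda)\le(M+1)\sum_{k:\Delta_k>0}\Delta_k\min_m\lambda_mn_k^{(m)} .$$

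(b) Suppose the instance is $J$-regular. Let $\alpha\in(0,1)$ and $\epsilon\in[1/Q,1/4]$, and let $L_k$ satisfy
$$(1-\epsilon)\sqrt{2L_k}>\beta+\beta(\alpha/K)+11\sqrt{(M+1)J/\epsilon}\;\,g\big(\kappa\lceil2L_k/\Delta_k^2\rceil\big).\tag{3}$$
Then, with probability at least $1-\delta-\alpha$,
$$R(\Lambda)\le(M+1)\sum_{k:\Delta_k>0}\Delta_k\,c_k(L_k).$$

For the sharp constants we let $\Lambda\to\infty$ with $K$, $M$, the costs and the target means fixed. **Certificates and trajectories may depend on $\Lambda$, and every $O(\cdot)$ and $o(\cdot)$ is uniform over them.** This covers proxies that improve over $\Theta(\log\Lambda)$ queries, which is the scale on which the escalation decision is made. Write
$$\ell=\log\Lambda,\qquad \omega=\Big(\frac{J\log^2\ell}{\ell}\Big)^{1/3},\qquad \rho_M=\frac M{1-e^{-M}} .$$

**Theorem 5.2 (Regret with sharp constants).** Let $\delta=1/\Lambda$ and $J=o(\ell/\log^2\ell)$, so that $\omega\to0$. On $J$-regular instances:

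(a) Algorithm 1 satisfies $R(\Lambda)\le(M+1)R^\star(\Lambda)+O(\omega\ell)$ with probability at least $1-2/\ell$.

(b) Algorithm 2 satisfies
$$\mathbb E R(\Lambda)\le\rho_M\,R^\star(\Lambda)+O(\omega\ell).$$

On arbitrary instances, both algorithms have expected regret polylogarithmic in $\Lambda$.

By (1), $R^\star=\Theta(\ell)$ whenever some arm is suboptimal, so the remainders are of lower order.

**Proof sketch.** The distance $D$ is attained by one linear statistic. Because the certificate consists of nested $\ell_1$ constraints, its weights can be rounded without changing the worst-case bias vector. For a regular trajectory the rounded weights have few runs, so $Z$ is close to $D$. Balanced spending then reaches the optimal allocation within a factor $M+1$. For the priced rule, the density of $\xi_k$ makes the expected cost the integral of an exact derivative, which yields $\rho_M$. Appendix B gives the proofs.

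*Remark 5.3 (Comparison with TACC).* Let $M=1$. Lu et al. use a radius $\sqrt{\ell_\Lambda/n}$, and their two-sided union bound requires $\ell_\Lambda\ge\ell_\delta$. Let $N_\gamma$ be the first $n$ at which this radius is below $\gamma$. Let $\tau_k$ be the first $n$ at which their effective gap, which is at most $\Delta_k^{(1)}(n)$, reaches $2\gamma$. With continuation cap $S_0$, their Theorem 5.3 charges arm $k$ at least $\Delta_k$ times the cost in the middle column.

| Case | Cost charged is at least | Our count |
|---|---|---|
| $\tau_k\le N_\gamma$ | $\lambda_1N_\gamma$ | $n_k^{(1)}\le N_\gamma$, by their stability assumption |
| $N_\gamma<\tau_k\le N_\gamma+S_0$ | $\lambda_1(N_\gamma+S_0)$ | $n_k^{(1)}\le\tau_k$ |
| $\tau_k>N_\gamma+S_0$ | $\lambda_1N_\gamma+\lambda_0(1+\lceil4\ell_\Lambda/\Delta_k^2\rceil)$ | $n_k^{(0)}\le1+\lceil4\ell_\Lambda/\Delta_k^2\rceil$ |

Thus Theorem 5.1(a) is at most twice their bound, simultaneously for every tuning to which their theorem applies. It needs neither their stability assumption nor their run-dependent class of detected arms.

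### 5.2 Optimality

In this subsection the noise is standard Gaussian. A policy may know $\Lambda$ and the certificates. It is **consistent** if, for every fixed vector of target means, $\mathbb ER(\Lambda)\le\Lambda^{o(1)}$ uniformly over certificates and trajectories satisfying Assumption 3.1. High-fidelity UCB is consistent, and so are both of our algorithms with $\delta=1/\Lambda$.

**Theorem 5.4 (The benchmark is the instance-wise optimum).** Every consistent policy satisfies $\mathbb ER(\Lambda)\ge R^\star(\Lambda)-o(\ell)$ on all instances. Conversely, for each sequence of $J$-regular instances with $J=o(\ell/\log^2\ell)$, some consistent policy has $\mathbb ER(\Lambda)\le R^\star(\Lambda)+o(\ell)$ along that sequence.

No single policy attains this optimum everywhere.

**Theorem 5.5 (Both constants are optimal).** Fix $M\ge1$ and $\varepsilon>0$. There are costs, two target means and a constant $p_0>0$ such that the following holds with the proxy certificate $U(n)=n/2$. For every consistent policy and all large $\Lambda$:

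(a) some $1$-regular instance has $\mathbb P\big(R(\Lambda)\ge(M+1-\varepsilon)R^\star(\Lambda)\big)\ge p_0$;

(b) some $1$-regular instance has $\mathbb ER(\Lambda)\ge(\rho_M-\varepsilon)R^\star(\Lambda)$.

In these instances each proxy changes at most once, from biased to exact. Finally, the regularity condition cannot be removed.

**Proposition 5.6 (Oscillating proxies).** Let $M=1$ and let the cost ratio $\kappa$ be arbitrary. There are two target means and a linear certificate such that, for every consistent policy and all large $\Lambda$, some $\lceil2^{16}\ell\rceil$-regular instance has $\mathbb ER(\Lambda)\ge\frac\kappa{129}R^\star(\Lambda)$.

By (1), ignoring the proxy already gives a ratio of order $\kappa$. Appendix C proves the results of this subsection.

## 6 Examples

Both examples have $M=1$, $\lambda_1=1$ and $\lambda_0=\kappa$.

**No single threshold suits all arms.** Take three arms with exact proxies, gaps $\Delta_2=1$ and $\Delta_3=1/\kappa$, and certificates $U_2^{(1)}(n)=n$ and $U_3^{(1)}\equiv0$. If $2\gamma\le1/\kappa$, the TACC bound for arm 2 is at least $N_\gamma\ge4\kappa^2\ell_\Lambda$. Otherwise $\tau_3=\infty$, and the bound for arm 3 is at least $4\kappa^2\ell_\Lambda$. Theorem 5.1(a) gives at most $20\kappa\ell_\delta$ in total. This improves on the best-tuned TACC bound by a factor of at least $\kappa/5$.

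**Unweighted averages lose information.** Let $\mu_k=0$, $\mu^\star=1$ and $s=\lceil\ell\rceil$. Suppose the proxy has mean $A\ge1$ for $s$ queries and mean $0$ afterwards, with certificate $A\min\{n,s\}$. Then $\Delta_k^{(1)}(n)\le0$ for all $n\le2As$. Weights $-1$ on the first $s$ observations and $+1$ on the next $5s$ show that
$$D_k^{(1)}(6s,1)\ge4s/\sqrt{6s}\ge\sqrt{2\ell}.$$
Hence $c_k(\ell)\le6s$ for every $A$. For large $A$ and $\kappa$, certification by unweighted averages costs arbitrarily more than the benchmark.

## 7 Conclusion

For multi-fidelity bandits with piecewise monotone proxies, we identified the instance-wise optimal regret and the cost of not knowing the proxy trajectories. That cost is a factor $M/(1-e^{-M})$ in expectation and $M+1$ with high probability.

**Limitations.** The constants are asymptotic and are sharp in the worst case over cost ratios. A smaller constant may be possible for a fixed $\kappa$. As in Lu et al., the certificates are known and proxies evolve separately for each arm. The weighted index maximizes over a large finite set, and we make no claim about its running time or empirical performance. Theorem 5.1(a) remains valid if that index is omitted.

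## Appendix A. Notation

All observations $Y_{k,\tau}^{(m)}$ are regarded as drawn in advance. Thus $Z_k^{(m)}(n,x)$ and $P_{k,j}$ are defined even for counts that the run never reaches. We drop $k$ and $m$ when one source is fixed.

| Symbol | Meaning |
|---|---|
| $\mathbf N_k=(N_k^{(m)})_m$ | Final query counts of arm $k$ |
| $\operatorname{clip}(a;t)$ | Projection of $a$ onto $[-t,t]$ |
| $\Gamma_w(a)$ | The set $\{\tau:\lvert w_\tau\rvert>a\}$, with $\max\emptyset=0$ |
| $\Phi_k(n_1,\dots,n_M)$ | Proxy information $\sum_{m\ge1}D_k^{(m)}(n_m,\mu^\star)^2$ |

The noise in the weighted statistics is controlled by
$$W_k^{(m)}=\sup_{n\ge1}\max_{w\in\mathcal W_n}\Big[\frac{|\sum_{\tau\le n}w_\tau\eta^{(m)}_{k,\tau}|}{\|w\|}-r(w)\Big]_+,\qquad W_k^2=\sum_m\big(W_k^{(m)}\big)^2 .$$

## Appendix B. Proofs of the Upper Bounds

**Lemma B.1 (Worst-case bias).** For $w\in\mathbb R^n$,
$$h(w)=\sum_{\tau\le n}\big(U(\tau)-U(\tau-1)\big)\max_{\tau\le s\le n}|w_s|.$$
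Moreover, if $b$ maximizes $\langle v,\cdot\rangle$ over $\mathcal U(n)$ and $q$ is odd and nondecreasing, then $b$ also maximizes $\langle q(v),\cdot\rangle$, where $q$ acts coordinatewise.

*Proof.* For $b\in\mathcal U(n)$,
$$\langle w,b\rangle=\int_0^\infty\sum_{\tau\in\Gamma_w(a)}\operatorname{sgn}(w_\tau)b_\tau\,da\le\int_0^\infty U\big(\max\Gamma_w(a)\big)\,da,$$
and the last integral equals the stated sum. To attain it, place each increment $U(\tau)-U(\tau-1)$ at a position $s\ge\tau$ that maximizes $|w_s|$, with the sign of $w_s$. The resulting vector lies in $\mathcal U(n)$.

The two integrands are right-continuous step functions, and the first is at most the second. Hence $b$ is a maximizer exactly when they agree for every $a\ge0$. Each set $\Gamma_{q(v)}(a)$ equals $\Gamma_v(a')$ for some $a'\ge0$, and $q(v)$ and $v$ have the same signs on it. This proves the second claim. ∎

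**Lemma B.2 (Weights with few runs).** Let $d\in\mathbb R^n$ have at most $J$ monotone pieces, let $D=\operatorname{dist}(d,\mathcal U(n))>0$, and let $\epsilon\in[1/Q,1/4]$. There is a nonzero integer vector $w\in[-Qn,Qn]^n$ with
$$p(w)\le5Jg(n)/\epsilon,\qquad\langle w,d\rangle-h(w)\ge(1-\epsilon)D\|w\| .$$

*Proof.* Let $b$ be the projection of $d$ onto the convex set $\mathcal U(n)$, and let $v=d-b$. Then $\|v\|=D$, and $b$ maximizes $\langle v,\cdot\rangle$ over $\mathcal U(n)$. Put $\bar v_\tau=\max_{s\ge\tau}|v_s|$, a nonincreasing sequence. We claim that
$$v_\tau=\operatorname{clip}(d_\tau;\bar v_\tau).\tag{4}$$
This is clear if $b_\tau=0$. Otherwise choose $s\ge\tau$ with $|v_s|=\bar v_\tau$. The vector $b-b_\tau e_\tau+|b_\tau|\operatorname{sgn}(v_s)e_s$ is feasible, so optimality gives $v_\tau b_\tau\ge\bar v_\tau|b_\tau|$. Thus $v_\tau=\bar v_\tau\operatorname{sgn}(b_\tau)$ and $d_\tau=(\bar v_\tau+|b_\tau|)\operatorname{sgn}(b_\tau)$, which proves (4).

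Define an odd nondecreasing function $q$ as follows. On $[0,1)$ it is zero. For $a\ge1$, it is the integer part of the largest power of $1+\epsilon$ not exceeding $\min\{a,Qn\}$. Then $|q(a)-a|\le\epsilon|a|+1$ for $|a|\le Qn$.

Let $\phi=Qn/\|v\|_\infty$ and $w=q(\phi v)$. Since $\|\phi v\|\ge Qn\ge\sqrt n/\epsilon$,
$$\|w-\phi v\|\le\epsilon\|\phi v\|+\sqrt n\le2\epsilon\|\phi v\| .$$
So $w\neq0$, and the cosine of the angle between $w$ and $v$ is at least $\sqrt{1-4\epsilon^2}\ge1-\epsilon$. Lemma B.1 gives $h(w)=\langle w,b\rangle$. Therefore
$$\langle w,d\rangle-h(w)=\langle w,v\rangle\ge(1-\epsilon)D\|w\| .$$

It remains to count runs. The number $G$ of positive values of $q$ satisfies
$$G\le1+\frac{\log(Qn)}{\log(1+\epsilon)}\le\frac{5g(n)}{4\epsilon}.$$
By (4), $w_\tau=\operatorname{clip}\big(q(\phi d_\tau);q(\phi\bar v_\tau)\big)$. The sequence $q(\phi d_\tau)$ has at most $J(2G+1)$ runs, and $q(\phi\bar v_\tau)$ changes at most $G$ times. Hence $p(w)\le4JG\le5Jg(n)/\epsilon$. ∎

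**Lemma B.3 (Evidence tracks distance).** We have $\mathbb P(W_k>\beta(u))\le u$ for $u\in(0,1)$, and $\mathbb EW_k^2\le2M+2$. For all $n\ge1$ and all $x$,
$$Z_k^{(m)}(n,x)\le D_k^{(m)}(n,x)+W_k^{(m)},\tag{5}$$
$$Z_k^{(0)}(n,\mu^\star)\ge\Delta_k\sqrt n-5\sqrt{g(n)}-W_k^{(0)}.\tag{6}$$
On a $J$-regular instance, for $x\ge\mu_k$ and $\epsilon\in[1/Q,1/4]$,
$$Z_k^{(m)}(n,x)\ge(1-\epsilon)D_k^{(m)}(n,x)-11\sqrt{J/\epsilon}\;g(n)-W_k^{(m)}.\tag{7}$$

*Proof.* At most $n^{p-1}(3Qn)^p$ vectors in $\mathcal W_n$ have $p$ runs, and each has $e^{-r(w)^2/2}=(3Qn)^{-3p}$. Thus
$$\sum_n\sum_{w\in\mathcal W_n}e^{-r(w)^2/2}\le\sum_n\frac1n\sum_{p\ge1}(9n)^{-p}\le\sum_n\frac1{8n^2}<\frac12 .$$
A union bound gives, for $z\ge0$,
$$\mathbb P\big(W_k^{(m)}>z\big)\le2\sum_{n,w}e^{-(z+r(w))^2/2}\le e^{-z^2/2}.$$
So $(W_k^{(m)})^2$ is stochastically dominated by a $\chi^2_2$ variable. By independence, $W_k$ is dominated by the norm of a standard Gaussian vector in $\mathbb R^{2M+2}$. That norm has second moment $2M+2$, and it exceeds $\sqrt{2M+2}+t$ with probability at most $e^{-t^2/2}$. This proves the first two claims.

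Let $d=(x-\mu_k^{(m)}(\tau))_{\tau\le s}$. For every $b\in\mathcal U(s)$ we have $\langle w,d\rangle-h(w)\le\|w\|\,\|d-b\|$. Since $D$ is nondecreasing in the count, (5) follows. Taking $w=\mathbf 1$ gives (6), because $2r(\mathbf 1)\le5\sqrt{g(n)}$.

For (7), we may assume $D_k^{(m)}(n,x)>0$. Take $s=n$ and $w$ from Lemma B.2. Assumption 3.1 gives
$$\langle w,d\rangle>h(w)\ge\sum_\tau w_\tau\big(\mu_k-\mu_k^{(m)}(\tau)\big).$$
Hence $(x-\mu_k)\sum_\tau w_\tau>0$, so $w\in\mathcal W_n$. This vector shows that $Z\ge(1-\epsilon)D-2r(w)-W_k^{(m)}$. Finally, $2r(w)\le2\sqrt{30J/\epsilon}\,g(n)\le11\sqrt{J/\epsilon}\,g(n)$. ∎

**Lemma B.4 (Selection conditions).** There is an event $\mathcal E$ of probability at least $1-\delta$ on which every suboptimal arm $k$ selected by (2) satisfies
$$Z_k(\mathbf N_{k,t},\mu^\star)\le\beta\qquad\text{and}\qquad N_{k,t}^{(m)}\ne n_k^{(m)}\ \text{ for all }m .$$

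*Proof.* Fix an optimal arm $k^\star$. Let $\mathcal E$ require $W_{k^\star}\le\beta$. For every $m$ and $n\le T_\Lambda$, let it also require that the average of the first $n$ noise variables is at least $-\sqrt{\ell_\delta/n}$ for arm $k^\star$, and at most $\sqrt{\ell_\delta/n}$ for every other arm. The failure probability is at most
$$\delta/2+(M+1)KT_\Lambda e^{-\ell_\delta/2}=\delta .$$

On $\mathcal E$, all upper bounds of $k^\star$ are at least $\mu^\star$. For the weighted bound this follows from (5) and $D_{k^\star}(\mathbf n,\mu^\star)=0$. Hence all upper bounds of a selected arm are at least $\mu^\star$.

The first condition now follows from continuity and monotonicity of $Z_k$ in $x$. For the second, suppose $N_{k,t}^{(m)}=n_k^{(m)}=n$. Then
$$\mathrm{UCB}_{k,t}^{(m)}\le\mu^\star-\Delta_k^{(m)}(n)+2\sqrt{\ell_\delta/n}<\mu^\star,$$
a contradiction. ∎

**Proof of Theorem 5.1.** Suppose an allocation $\mathbf n$ has the following property: whenever arm $k$ is selected, some source has $N_{k,t}^{(m)}<n_m$. The source $m_t$ chosen by Algorithm 1 then satisfies $\lambda_{m_t}(N_{k,t}^{(m_t)}+1)\le\max_m\lambda_mn_m$. Spending on each source never exceeds this maximum, so
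$$C_k\le(M+1)\max_m\lambda_mn_m .\tag{8}$$

For (a), work on $\mathcal E$ and let $m$ minimize $\lambda_mn_k^{(m)}$. Counts increase one at a time. By Lemma B.4, the arm is never selected after its count at source $m$ reaches $n_k^{(m)}$. Apply (8) to the allocation with this single nonzero entry.

For (b), also require $W_k\le\beta(\alpha/K)$ for every $k$, which fails with probability at most $\alpha$. Let $\mathbf n$ attain $c_k(L_k)$. By (1), each $n_m$ is at most $\kappa\lceil2L_k/\Delta_k^2\rceil$. Inequality (7), the triangle inequality in $\mathbb R^{M+1}$, and (3) give $Z_k(\mathbf n,\mu^\star)>\beta$. Since $Z_k$ is nondecreasing in the counts, Lemma B.4 shows that $\mathbf n$ has the property above. Thus (8) gives $C_k\le(M+1)c_k(L_k)$. ∎

For the rest of this appendix, $\delta=1/\Lambda$, $\omega\to0$, $\Lambda$ is large and $k$ is suboptimal. We will use
$$\beta^2=2\ell+O(\sqrt\ell),\qquad\omega\ge\ell^{-1/3}(\log\ell)^{2/3}\ge1/Q,\qquad\sqrt{J/\omega}\,\log\ell=\omega\sqrt\ell .$$

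Suppose that the instance is $J$-regular, $W_k\le\omega\sqrt\ell$, $n=O(\ell)$ and $|x-\mu^\star|\le\omega$. Then $x\ge\mu_k$ and $D_k^{(m)}(n,x)=O(\sqrt\ell)$. By (5), (7) with $\epsilon=\omega$, and the Lipschitz property of $D$, the quantities $Z_k^{(m)}(n,x)$ and $D_k^{(m)}(n,\mu^\star)$ differ by $O(\omega\sqrt\ell)$. Consequently
$$Z_k^{(m)}(n,x)^2=D_k^{(m)}(n,\mu^\star)^2+O(\omega\ell).\tag{9}$$

**Lemma B.5 (Confirmation cost).** Suppose a confirmation stage starts with proxy counts $n_1,\dots,n_M$ for arm $k$, and that it makes $N$ queries of this arm. On $\mathcal E$, we have $N=O(\ell+W_k^2)$. If in addition the instance is $J$-regular, $W_k\le\omega\sqrt\ell$ and all $n_m=O(\ell)$, then
$$N\le\Delta_k^{-2}\big[2\ell-\Phi_k(n_1,\dots,n_M)\big]_++O(\omega\ell).$$

*Proof.* Assume $N\ge2$, and let $n\ge N-1$ be the high-fidelity count just before the last of these queries. Write $z=Z_k^{(0)}(n,\mu^\star)$. Lemma B.4 and (6) give
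$$z^2\le\beta^2-\sum_{m\ge1}Z_k^{(m)}(n_m,\mu^\star)^2,\qquad\Delta_k\sqrt n\le z+5\sqrt{g(n)}+W_k .$$
Since $z\le\beta$ and $g(n)=\log n+O(\log\ell)$, we get $n=O(\ell+W_k^2)$. Under the additional hypotheses $n=O(\ell)$, and squaring the second inequality gives $\Delta_k^2n\le z^2+O(\omega\ell)$. Now apply (9) to the first inequality. ∎

**Lemma B.6 (Continuation clock).** Let $P_0\ge P_1\ge\dots\ge1$ be fixed. Let $\xi$ have density $Me^{My}/(e^M-1)$ on $[0,1]$, and let $S=\max\{j\ge0:\sum_{i<j}1/P_i\le\xi\}$. Then $S\le P_0$ and
$$\mathbb E[MS+P_S]\le\rho_M\min_{j\ge0}(j+P_j).$$

*Proof.* Let $t(a)=\int_0^adu/P_{\lfloor u\rfloor}$. This is an increasing, piecewise linear bijection of $[0,\infty)$; let $z$ be its inverse. Then $S=\lfloor z(\xi)\rfloor$, and $P_S=z'(\xi)$ almost surely. Therefore
$$\mathbb E[MS+P_S]\le\frac M{e^M-1}\int_0^1\big(Mz(y)+z'(y)\big)e^{My}\,dy=\frac{Me^M}{e^M-1}\,z(1)=\rho_M\,z(1).$$
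The prices are nonincreasing, so $t(j+P_j)\ge1$ for every $j$. Hence $z(1)\le j+P_j$. Taking $j=0$ also gives $S\le P_0$. ∎

**Proof of Theorem 5.2.** For (a), apply Theorem 5.1(b) with $\alpha=1/\ell$ and $\epsilon=\omega$. For $\ell\le L_k\le2\ell$, the right side of (3) is $\sqrt{2\ell}+O(\omega\sqrt\ell)$. So (3) holds with $L_k=(1+A\omega)\ell$ for a large enough constant $A$. By (1), $c_k(L_k)\le c_k(\ell)+O(\omega\ell)$, which proves (a). On arbitrary instances, Theorem 5.1(a) and $\delta\Lambda=1$ give expected regret $O(\ell)$.

For (b), fix a suboptimal arm $k$. Let $S$ be the number of blocks prescribed for it in Step 2, and let $N$ be its number of confirmation queries. Then
$$C_k\le\lambda_0\big(\lceil\ell^{2/3}\rceil+MS+N\big).\tag{10}$$
We always have $S\le P_{k,0}\le1+\beta^2\ell^2=O(\ell^3)$. By Lemma B.5, $C_k=O(\ell^3+W_k^2)$ on $\mathcal E$. The complement of $\mathcal E$ contributes at most $\delta\Lambda=1$ to $\mathbb EC_k$. This proves the polylogarithmic bound on arbitrary instances.

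Now let the instance be $J$-regular. Let $\mathcal G$ be the event that $W_k\le\omega\sqrt\ell$ and every pilot mean is within $\omega$ of its target. Since $\ell^{2/3}\omega^2\ge(\log\ell)^{4/3}$ and $\omega\sqrt\ell\ge\ell^{1/6}$, we have $\mathbb P(\mathcal G^c)=O(\ell^{-3})$. Thus $\mathcal E\setminus\mathcal G$ contributes $O(1+\mathbb EW_k^2)=O(1)$ to $\mathbb EC_k$.

On $\mathcal G$ we have $|\hat\mu^\star-\mu^\star|\le\omega$ and $\hat\Delta_k=\Delta_k+O(\omega)$, so $S\le P_{k,0}=O(\ell)$. By (9), for $j=O(\ell)$,
$$P_{k,j}=\Delta_k^{-2}\big[2\ell-\Phi_k(n_1(j),\dots,n_M(j))\big]_++O(\omega\ell).\tag{11}$$
Lemma B.5, (10) and (11) give
$$C_k\le\lambda_0(MS+P_{k,S})+O(\omega\ell)\qquad\text{on }\mathcal E\cap\mathcal G .$$

Let $\mathbf n^\star$ attain $c_k(\ell)$, and put $j^\star=\lceil\max_{m\ge1}\lambda_mn_m^\star/\lambda_0\rceil=O(\ell)$. Then $n_m(j^\star)\ge n_m^\star$ for every proxy. Also $\Phi_k(n_1^\star,\dots,n_M^\star)+\Delta_k^2n_0^\star\ge2\ell$. Hence (11) gives, on $\mathcal G$,
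$$\lambda_0(j^\star+P_{k,j^\star})\le\lambda_0(j^\star+n_0^\star)+O(\omega\ell)\le c_k(\ell)+O(\omega\ell).$$

The prices and the event $\mathcal G$ depend only on the observations drawn in advance, which are independent of $\xi_k$. Condition on these observations and apply Lemma B.6. This yields $\mathbb EC_k\le\rho_Mc_k(\ell)+O(\omega\ell)$. Multiply by $\Delta_k$ and sum over arms. ∎

## Appendix C. Proofs of the Optimality Results

The hardest alternative instance depends on the realized allocation. We therefore change measure separately for each allocation.

**Lemma C.1 (Necessary information).** Fix a consistent policy, a suboptimal arm $k$, and constants $A>0$ and $\theta\in(0,1)$. Uniformly over certificates and trajectories,
$$\mathbb P\big(C_k\le A\ell\ \text{ and }\ D_k(\mathbf N_k,\mu^\star)^2<2(1-\theta)\ell\big)\to0 .$$

*Proof.* Choose a constant $\zeta>0$ with
$$\sqrt{2(1-\theta)}+\zeta\sqrt{A/\lambda_{\min}}\le\sqrt{2(1-\theta/2)},$$
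and let $x=\mu^\star+\zeta$. Fix an allocation $\mathbf n$ of cost at most $A\ell$ with $D_k(\mathbf n,\mu^\star)^2<2(1-\theta)\ell$. The Lipschitz property gives $V:=D_k(\mathbf n,x)^2\le2(1-\theta/2)\ell$.

Let $b^{(m)}$ attain the distance $D_k^{(m)}(n_m,x)$. Change arm $k$ so that its target is $x$, and so that source $m$ has mean $x-b^{(m)}_\tau$ for $\tau\le n_m$ and mean $x$ afterwards. The new instance satisfies Assumption 3.1, because the certificates are nondecreasing. Denote its law by $\mathbb P'$.

The event $F=\{\mathbf N_k=\mathbf n\}$ is determined by the policy's random seed, the observations of the other arms, and the first $n_m$ observations of each source of arm $k$. On these variables, $\log(d\mathbb P/d\mathbb P')$ has law $\mathcal N(V/2,V)$ under $\mathbb P$. It exceeds $(1-\theta/4)\ell$ with probability at most $e^{-\theta^2\ell/64}$. Hence
$$\mathbb P(F)\le\Lambda^{-\theta^2/64}+\Lambda^{1-\theta/4}\,\mathbb P'(F).$$

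On $F$, the regret in the new instance is at least $\zeta(\Lambda-\lambda_0-A\ell)$. Its target means do not depend on $\Lambda$ or $\mathbf n$, so consistency gives $\mathbb P'(F)\le\Lambda^{-1+o(1)}$ uniformly. Summing over the $O(\ell^{M+1})$ possible allocations proves the lemma. ∎

**Proof of Theorem 5.4.** By (1), we can choose a constant $A$ with $c_k(\ell)\le A\ell$. By Lemma C.1, with probability $1-o(1)$,
$$C_k\ge c_k((1-\theta)\ell)\ge c_k(\ell)-\lambda_0\lceil2\theta\ell/\Delta_k^2\rceil .$$
Take expectations, multiply by $\Delta_k$ and sum. Since $\theta$ is arbitrary, the lower bound follows.

For the converse, let $\mathbf n_k^\star$ attain $c_k(\ell)$ in the given instance. Consider the policy that makes the proxy queries in these fixed allocations and then runs the confirmation stage with $\delta=1/\Lambda$. Its first stage costs $O(\ell)$, so it is consistent by the first part of Lemma B.5.

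On the given instance, the second part of that lemma gives $C_k\le c_k(\ell)+O(\omega\ell)$ on $\mathcal E\cap\{W_k\le\omega\sqrt\ell\}$. The complement contributes $O(1)$ in expectation, as in the proof of Theorem 5.2. ∎

**Proof of Theorem 5.5.** Fix $0<\theta<\min\{1/8,1/(2M)\}$. Give each proxy cost $1$, and set $\lambda_0=\kappa=\theta^{-4}$ and $H=2\kappa\ell$. All sources of arm 1 have mean $1-\theta$. Arm 2 has target mean $0$.

For $\mathbf s\in\{0,1,\dots,\infty\}^M$, let proxy $m$ of arm 2 have mean $1/2$ on its first $s_m$ queries and mean $0$ afterwards. Each such instance is $1$-regular and satisfies the certificate $n/2$. Moreover $R/R^\star=C_2/c_2(\ell)$.

*The benchmark.* If $s_m<\infty$, take $n=\lceil s_m/(1-4\theta)+2\ell/\theta^2\rceil$. Testing against the all-ones vector gives
$$D_2^{(m)}(n,\mu^\star)\ge\frac{(1-\theta)n-s_m/2-n/2}{\sqrt n}\ge\theta\sqrt n\ge\sqrt{2\ell}.$$
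High fidelity alone costs at most $H/(1-\theta)^2+\kappa$. Since $2\ell/\theta^2=\theta^2H$, for large $\Lambda$ we obtain
$$c_2(\ell)\le\frac{\min\{s_1,\dots,s_M,H\}}{1-4\theta}+2\theta^2H .\tag{12}$$

*A reference run.* Couple all these instances by using the same noise and the same random seed. Call the run with $\mathbf s=(\infty,\dots,\infty)$ the reference run. In that run, let $X$ be the high-fidelity spending on arm 2, and let $V$ be the total number of its proxy queries.

In the reference instance all proxy distances of arm 2 vanish at $\mu^\star$, so $D_2(\mathbf N_2,\mu^\star)^2=(1-\theta)^2X/\kappa$. Apply Lemma C.1 with $A\ell=(1+1/\theta)H$. It shows that the event
$$\mathcal F=\{X\ge H\}\cup\{V\ge H/\theta\}$$
has probability $1-o(1)$.

*Part (a).* Work on $\mathcal F$. Let $v$ be the smallest proxy count of arm 2 in the reference run.

If $V\ge H/\theta$ or $v\ge H$, then $C_2\ge(M+1)H$ in the reference instance. By (12), that instance has $c_2(\ell)\le(1+2\theta)H/(1-4\theta)$.

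Otherwise $X\ge H$ and $v<H$. Choose a proxy $m$ with count $v$, and choose $i\in\{1,\dots,\lceil1/\theta\rceil\}$ with $(i-1)\theta H\le v<i\theta H$. Consider the instance with $s_m=\lfloor i\theta H\rfloor$ and all other entries infinite. Since $s_m\ge v$, its run coincides with the reference run. In that instance,
$$C_2\ge Mv+H,\qquad c_2(\ell)\le\frac{v+2\theta H}{1-4\theta}.$$
The function $(Mv+H)/(v+2\theta H)$ decreases in $v$, because $2\theta M<1$.

In both cases, one of $1+M\lceil1/\theta\rceil$ fixed instances has
$$\frac{C_2}{c_2(\ell)}\ge\frac{1-4\theta}{1+2\theta}\,(M+1).$$
For large $\Lambda$, some instance in this list therefore satisfies the inequality with probability at least $p_0=1/(2+2M\lceil1/\theta\rceil)$. Taking $\theta$ small proves (a).

*Part (b).* Independently of the reference run, draw $s_m=\lfloor HE_m\rfloor$, where the $E_m$ are independent standard exponential variables. By (12), the average of $c_2(\ell)$ over $\mathbf s$ is at most
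$$\frac1{1-4\theta}\int_0^He^{-My/H}dy+2\theta^2H=\Big(\frac1{(1-4\theta)\rho_M}+2\theta^2\Big)H .\tag{13}$$

Condition on the reference run, and let $0\le i\le V$. Its first $i$ proxy queries of arm 2 all precede the change points with probability $e^{-i/H}$, however they are divided among the proxies. On that event, the run on $\mathbf s$ also pays for proxy query $i+1$ if $i<V$, and it coincides with the whole reference run if $i=V$. The conditional average of $C_2$ is therefore at least
$$\sum_{i=0}^{V-1}e^{-i/H}+e^{-V/H}X\ \ge\ H\big(1-e^{-V/H}\big)+e^{-V/H}X .$$
On $\mathcal F$ this is at least $(1-\theta)H$, since $e^{-1/\theta}\le\theta$.

Thus the average of $\mathbb EC_2$ over $\mathbf s$ is at least $(1-\theta-o(1))H$. For small $\theta$ and large $\Lambda$, this exceeds $\rho_M-\varepsilon$ times (13). Hence some $\mathbf s$ satisfies (b). ∎

**Proof of Proposition 5.6.** Take $\lambda_1=1$, $\lambda_0=\kappa$, $\zeta=1/32$, $U(n)=\zeta n$ and $B=\lceil8\ell/\zeta^2\rceil$. Both sources of arm 1 have mean $\zeta/2$, and arm 2 has target mean $0$.

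For $\sigma\in\{\pm1\}^B$, let the proxy trajectory of arm 2 consist of the $B$ blocks $(0,0,2\zeta\sigma_i,-2\zeta\sigma_i)$, followed by zeros. It satisfies the certificate and has at most $4B+1\le2^{16}\ell$ monotone pieces.

Over the first $4B$ queries, the vector $(\mu^\star-\mu_2^{(1)}(\tau))_\tau$ has $\ell_1$ norm $5\zeta B$, while $U(4B)=4\zeta B$. Hence
$$D_2^{(1)}(4B,\mu^\star)\ge\frac{\zeta B}{\sqrt{4B}}\ge\sqrt{2\ell},\qquad\text{so}\qquad c_2(\ell)\le4B=(2^{15}+o(1))\ell .$$

Let $\bar{\mathbb P}$ be the mixture over uniform $\sigma$. Let $\mathbb P'$ be the law of the admissible instance in which arm 2 has target $\zeta$ and a proxy with constant mean $0$. Put $n=\lfloor2^8\ell\rfloor$ and $F=\{C_2\le\kappa n\}$.

The event $F$ involves only the first $n$ high-fidelity observations of arm 2. With the later ones omitted, a Gaussian computation for each block and each high-fidelity observation gives
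$$\mathbb E'\Big[\Big(\frac{d\bar{\mathbb P}}{d\mathbb P'}\Big)^2\Big]=\cosh(8\zeta^2)^B\,e^{n\zeta^2}\le e^{32\zeta^4B+n\zeta^2}\le2\sqrt\Lambda .$$
Arm 2 is the unique optimal arm under $\mathbb P'$, so consistency gives $\mathbb P'(F)\le\Lambda^{-1+o(1)}$. By Cauchy–Schwarz, $\bar{\mathbb P}(F)^2\le2\sqrt\Lambda\,\mathbb P'(F)\to0$.

Some $\sigma$ therefore has $\mathbb EC_2\ge(1-o(1))\,2^8\kappa\ell$. For this instance, $\mathbb ER/R^\star\ge(1-o(1))\kappa/128$, which is at least $\kappa/129$ for large $\Lambda$. ∎
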